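\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\begin{document}

\begin{center}
{\Large\bf On the consistency of varextropy estimators under complete data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:} In this paper, we give a short proof of the theorem of Goodarzi and Zamini that their boundary-corrected spacing estimator of varextropy is consistent for a bounded density. The proof compares each spacing estimate with the true density at its own sample point. It applies to every window size with $m\to\infty$ and $m/n\to0$, and it needs no continuity, positivity or moment condition. Moreover, the same comparison gives the almost sure consistency of two more of their estimators.

\section{Introduction}
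Let $X$ have probability density function $f$ and distribution function $F$. As a dual of the Shannon entropy, Lad et al.\ \cite{Lad} introduced the extropy $J(X)=-\frac12E[f(X)]$. The associated variance was studied by Vaselabadi et al.\ \cite{Vasel} under the name varextropy:
\begin{align}\label{vj}
VJ(X)=\frac14\Big\{E[f^2(X)]-\big(E[f(X)]\big)^2\Big\}.
\end{align}
Such measures are often estimated from spacings of order statistics. See Vasicek \cite{Vasicek} and Ebrahimi et al.\ \cite{Ebrahimi} for entropy, van Es \cite{Van} for a general class of functionals, Qiu and Jia \cite{Qiu} for extropy, and Alizadeh Noughabi and Shafaei Noughabi \cite{Noughabi} for varextropy.

Goodarzi and Zamini \cite{GZ} considered five estimators of $VJ(X)$. They deduced the consistency of the first four from known limit theorems. We take as their main theorem the one with a substantial proof of its own, Theorem 2.5. It asserts that the fifth estimator, with window size $m$, converges in probability to $VJ(X)$ if $f$ is bounded, $X$ has finite variance, $m\to\infty$ and $m/n\to0$. Chaudhary and Gupta \cite[Theorem 3]{CG} also stated the consistency of this estimator, without the bound on $f$, but omitted the proof.

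The proof in \cite{GZ} quotes \cite{Qiu} for one of the two moments in \eqref{vj}. For the other, it uses two mean value expansions, Chung's law of the iterated logarithm, and exact sums of beta moments involving the digamma function. Along the way it assumes that $f$ is positive and continuous and that $\sqrt{n\log\log n}/m\to0$. Our proof needs none of these steps or extra assumptions. One mean square estimate handles both moments, and the boundary terms require no separate treatment.

The ingredients are classical. Factoring a spacing estimate through the probability of its window goes back to Vasicek \cite{Vasicek}, and this factorization and the beta moments also appear in \cite{GZ}. Following one sample point and applying Lebesgue's differentiation theorem to its shrinking neighbourhood is a device from nearest neighbour theory, where the shrinking is due to Cover and Hart \cite{CH}. The closest argument known to us is the analysis of the Kozachenko--Leonenko entropy estimator by Devroye and Gy\"orfi \cite{DG}; see also \cite{BD}. Our contribution is to combine these ideas through inequality \eqref{split} below.

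Section 2 proves the main theorem and then adapts the argument to the first and third estimators of \cite{GZ}. The second and fourth, which are plug-in integrals, are not considered here. Section 3 gives a consequence for tests of uniformity, and Section 4 concludes.

\section{Consistency of varextropy estimators for complete data}
In this section, $X_1,X_2,\ldots$ are independent copies of $X$, and $0\le f\le M<\infty$. The order statistics of the first $n$ observations are $X_{(1)}<\cdots<X_{(n)}$, ties having probability zero, and $m=m_n$ is a positive integer smaller than $n/2$. We write
\[
y_i=f(X_{(i)}),\qquad \|v\|_p=\Big(\frac1n\sum_{i=1}^n|v_i|^p\Big)^{1/p}\quad(v\in\mathbb R^n).
\]
The estimators keep the names they have in \cite{GZ}.

\subsection{The fifth estimator}
Put $a_i=\max(i-m,1)$, $b_i=\min(i+m,n)$ and $k_i=b_i-a_i\ge m$. The estimator is
\begin{align}\label{vjq}
VJQ_{m,n}=\frac14\big(\|d\|_2^2-\|d\|_1^2\big),\qquad d_i=\frac{k_i/n}{X_{(b_i)}-X_{(a_i)}}.
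\end{align}
Here $k_i/m$ is the weight $c_i$ of \cite{GZ}: it equals $1+\frac{i-1}{m}$ for $i\le m$, $1+\frac{n-i}{m}$ for $i>n-m$, and $2$ otherwise. The next result is Theorem 2.5 of \cite{GZ} without the variance condition.

\begin{thm}\label{main}
If $f$ is bounded, then $VJQ_{m,n}\stackrel{p}{\to}VJ(X)$ as $n\to\infty$, $m\to\infty$ and $m/n\to0$.
\end{thm}

\begin{proof}
Let $I_i=[X_{(a_i)},X_{(b_i)}]$ be the $i$th window, $|I_i|$ its length and $P_i=F(X_{(b_i)})-F(X_{(a_i)})$ its probability. Then $d_i=R_iA_i$, where
\[
R_i=\frac{k_i}{nP_i},\qquad A_i=\frac{P_i}{|I_i|}\in[0,M].
\]
Since $d_i-y_i=A_i(R_i-1)+(A_i-y_i)$, we have
\begin{align}\label{split}
\|d-y\|_2\le M\|R-1\|_2+\|A-y\|_2.
\end{align}
We show that both terms on the right tend to zero in mean square.

First, $P_i$ is a difference of uniform order statistics $k=k_i$ places apart, so it has the beta distribution with parameters $k$ and $n-k+1$. For $m\ge3$, this gives
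\[
ER_i=\frac{k}{k-1}\ge1,\qquad ER_i^2=\frac{n-1}{n}\cdot\frac{k^2}{(k-1)(k-2)}\le\Big(\frac{m}{m-2}\Big)^2.
\]
Hence $E\|R-1\|_2^2\le\big(\frac{m}{m-2}\big)^2-1\to0$.

Next, let $r$ be the rank of $X_1$ among $X_1,\ldots,X_n$. Listed in the order of observation instead of by rank, the $n$ terms of $\|A-y\|_2^2$ are identically distributed. Therefore
\begin{align}\label{sym}
E\|A-y\|_2^2=E\big[(A_r-f(X_1))^2\big].
\end{align}
By Lebesgue's differentiation theorem, $F'=f$ almost everywhere, so $F'(X_1)=f(X_1)>0$ a.s. Condition on $X_1=x$, where $F'(x)=f(x)>0$. For every $\varepsilon>0$, both $(x-\varepsilon,x)$ and $(x,x+\varepsilon)$ have positive probability. By the strong law of large numbers and $m/n\to0$, a.s.\ each of them contains at least $m$ observations for all large $n$, and then $x\in I_r\subset(x-\varepsilon,x+\varepsilon)$. Thus $I_r$ shrinks to $x$ a.s. Now $A_r$ is a weighted average of the difference quotients of $F$ between $x$ and the two endpoints of $I_r$, so $A_r\to f(x)$ a.s. By bounded convergence, \eqref{sym} tends to zero.

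It follows from \eqref{split} that $\|d-y\|_2\stackrel{p}{\to}0$. Finally, for $q=1,2$, the triangle inequality, $\|\cdot\|_1\le\|\cdot\|_2$ and the strong law give
\begin{align}\label{lln}
\big|\|d\|_q-\|y\|_q\big|\le\|d-y\|_2,\qquad \|y\|_q^q=\frac1n\sum_{j=1}^nf^q(X_j)\to E[f^q(X)]\quad a.s.
\end{align}
So $\|d\|_q^q\stackrel{p}{\to}E[f^q(X)]$, and the theorem follows from \eqref{vj} and \eqref{vjq}.
\end{proof}

\begin{rem}
The proof covers the window size $m=[\sqrt n+0.5]$ used in the simulations of \cite{GZ}, which does not satisfy $\sqrt{n\log\log n}/m\to0$. No such rate is needed here because $I_r$ always contains $X_1$, however slowly $m$ grows.
\end{rem}

\subsection{The first estimator}
This estimator uses one-sided windows. It is defined by $VJV_{m,n}=\frac14(T_2-T_1^2)$, where
\[
T_q=\frac1{n-m}\sum_{i=1}^{n-m}\Big(\frac{m/(n+1)}{X_{(i+m)}-X_{(i)}}\Big)^q.
\]
For almost sure convergence we use Bernstein's inequality in the following form. If $S$ is a sum of independent variables with values in $[0,b]$ and $ES\le\mu$, then
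\begin{align}\label{bern}
P(|S-ES|\ge s)\le2\exp\Big(-\frac{s^2}{2b(\mu+s)}\Big),\qquad s>0.
\end{align}
The next result is Theorem 2.1 of \cite{GZ}, where it is deduced from a theorem of van Es \cite{Van}. We prove it directly.

\begin{thm}
If $f$ is bounded, $m/\log n\to\infty$ and $m/n\to0$, then $VJV_{m,n}\to VJ(X)$ a.s.
\end{thm}

\begin{proof}
For $i\le n-m$, let $I_i=[X_{(i)},X_{(i+m)}]$ have probability $P_i$, and put $R_i=m/((n+1)P_i)$ and $A_i=P_i/|I_i|$. For $i>n-m$, put $R_i=1$ and $A_i=y_i$. With $d_i=R_iA_i$, relations \eqref{split} and \eqref{lln} still hold, and
\[
\|d\|_q^q=(1-m/n)T_q+O(m/n).
\]
It therefore suffices to show that both terms on the right of \eqref{split} tend to zero a.s.

For $i\le n-m$, the variable $P_i$ is distributed as the $m$th uniform order statistic. So $P(P_i\le t)=P(S\ge m)$, where $S$ is binomial with parameters $n$ and $t$. Let $0<\varepsilon<1$. Taking $t=(1\pm\varepsilon)m/n$ and applying \eqref{bern} with $b=1$, $\mu=2m$ and $s=\varepsilon m$, we get
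\[
P\Big(\max_{i\le n-m}\Big|\frac{nP_i}{m}-1\Big|>\varepsilon\Big)\le4ne^{-\varepsilon^2m/6}.
\]
This is summable in $n$, so $\|R-1\|_2\to0$ a.s.\ by the Borel--Cantelli lemma.

Next, $\xi_n=(A_r-f(X_1))^2\to0$ a.s.\ as in the proof of Theorem \ref{main}, since $A_r$ is eventually a right difference quotient of $F$ at $X_1$ over a shrinking interval. We finish with an argument of Blackwell and Dubins \cite{BlD}. Let $\mathcal G_n$ be generated by the order statistics of $X_1,\ldots,X_n$ together with $X_{n+1},X_{n+2},\ldots$. These $\sigma$-fields decrease, and given $\mathcal G_n$ the rank $r$ is uniform on $\{1,\ldots,n\}$. With $\eta_N=\sup_{n\ge N}\xi_n\le M^2$, we thus have
\[
\|A-y\|_2^2=E(\xi_n\mid\mathcal G_n)\le E(\eta_N\mid\mathcal G_n),\qquad n\ge N.
\]
The right side is a bounded reverse martingale, so it converges a.s.\ to a variable with mean $E\eta_N$. Hence $E[\limsup_n\|A-y\|_2^2]\le E\eta_N$, which tends to zero as $N\to\infty$.
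\end{proof}

\subsection{The third estimator}
Let $K$ be a probability density and $(h_n)$ a sequence of bandwidths, and write $h=h_{n-1}$. The third estimator is $VJB_n=\frac14(\|d\|_2^2-\|d\|_1^2)$, where now $d_i=\tilde f_n(X_{(i)})$ and
\[
\tilde f_n(X_i)=\frac1{(n-1)h}\sum_{j\le n,\ j\ne i}K\Big(\frac{X_i-X_j}{h}\Big).
\]
The next result contains Theorem 2.3 of \cite{GZ}, whose assumptions imply that $K$ is bounded.

\begin{thm}
Let $K\le b<\infty$, and let $f$ be bounded and uniformly continuous. If $h_n\to0$ and $nh_n/\log n\to\infty$, then $VJB_n\to VJ(X)$ a.s.
\end{thm}

\begin{proof}
Put $g_h(x)=\int K(u)f(x-hu)\,du\le M$. By uniform continuity and dominated convergence, $g_h\to f$ uniformly. Given $X_i$, the sum defining $\tilde f_n(X_i)$ has independent terms in $[0,b]$ and mean $(n-1)hg_h(X_i)$. So \eqref{bern} gives, for every $\varepsilon>0$,
\[
P\Big(\max_{i\le n}|\tilde f_n(X_i)-g_h(X_i)|\ge\varepsilon\Big)\le2n\exp\Big(-\frac{\varepsilon^2(n-1)h}{2b(M+\varepsilon)}\Big).
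\]
This is summable in $n$. Hence $\|d-y\|_2\to0$ a.s., and \eqref{lln} yields the result.
\end{proof}

\section{Tests of uniformity}
The tests in \cite{GZ} reject the standard uniform distribution when a varextropy estimator $G_n$ is at least its null quantile $C_{1-\alpha}$, where $0<\alpha<1$. Take $G_n=VJQ_{m,n}$ with $m\to\infty$ and $m/n\to0$. Under the null hypothesis, Theorem \ref{main} gives $G_n\stackrel{p}{\to}0$, so $C_{1-\alpha}\to0$. By the same theorem, the power tends to one against every bounded density with $VJ(X)>0$, that is, every bounded density which is not almost everywhere constant on $\{f>0\}$.

\section{Conclusion}
We proved the consistency of $VJQ_{m,n}$ for all bounded densities and all window sizes with $m\to\infty$ and $m/n\to0$. The proof rests on two beta moments, the almost everywhere differentiability of $F$ and the law of large numbers. Comparing the density estimates with the values $f(X_i)$ also gave direct proofs of the almost sure consistency of $VJV_{m,n}$ and $VJB_n$.

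\end{document}
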